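# On Weakest Constraint Qualifications for a Semismooth Moreau–Yosida Gradient in Constrained Nonsmooth Convex Programs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Meng and Zhao proved that, under their qualification (GAIPCQ), the gradient of the Moreau–Yosida regularization of a piecewise $C^2$ convex program is semismooth on a neighborhood. Assuming Slater's condition, we determine how far this qualification can be weakened. Let the objective be a maximum of $q$ smooth functions of $n$ variables, and let there be $m$ constraints. If $n=1$, or if $q=1$ and either $n=2$ or $m\le1$, then (GAIPCQ) cannot be weakened at all. In every other case, no Borel qualification for semismoothness on a neighborhood is the weakest one. We construct first-order Borel qualifications indexed by the countable ordinals and show that every Borel qualification with this conclusion implies one of them. Both (GAIPCQ) and semialgebraicity lie at finite levels. Yet, outside the exceptional cases, each level is violated by a $C^\infty$ program whose Moreau–Yosida gradient is strongly semismooth everywhere, and the programs with an everywhere semismooth gradient form a complete coanalytic set.

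*Key Words:* Moreau–Yosida regularization; Semismooth functions; Constraint qualifications; Coanalytic sets.

*AMS Subject Classification:* 90C25; 49J52; 03E15.

## 1. INTRODUCTION

We study the convex program

$$\min f_0(y)\quad\text{s.t. } f_i(y)\le0,\quad i\in I=\{1,\dots,m\},\tag{1}$$

where $f_0$ is piecewise $C^2$ on $R^n$ with $q$ pieces, the $f_i$ are $C^2$, and Slater's condition holds. Let $D$ be the feasible set, and let $f$ equal $f_0$ on $D$ and $+\infty$ elsewhere. For a fixed symmetric positive definite matrix $M$, the Moreau–Yosida regularization of $f$ is

$$\eta(x)=\min_{y\in R^n}\Big\{f(y)+\tfrac12\|y-x\|_M^2\Big\}.$$

The minimizer $p(x)$ is unique and Lipschitz in $x$, and $g(x):=\nabla\eta(x)=M(x-p(x))$. Fast convergence of Newton-type methods for minimizing $\eta$ rests on the semismoothness of $g$ (Qi and Sun, 1993; Fukushima and Qi, 1996).

Qi (1995) conjectured that $g$ is semismooth under a regularity condition when $f$ is a maximum of smooth convex functions. Sun and Han (1997) proved this under the constant rank qualification (CRCQ). That hypothesis was relaxed to (SCRCQ) by Meng and Hao (2001) and to (AIPCQ) by Mifflin et al. (1999). Meng and Zhao (2004) admitted constraints by means of (GAIPCQ). When it holds at $p(x)$, the map $g$ is piecewise smooth, and hence semismooth, on a neighborhood of $x$. They left equality constraints open.

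Later work found other sufficient conditions. Meng et al. (2005) reduced the question to the projection onto the epigraph of $f$, and the theorem of Bolte et al. (2009) covers all semialgebraic and o-minimal data. The known negative results concern individual sets. Shapiro (1994) found a planar convex set whose projection is not directionally differentiable, and Chen et al. (2025) found spectrahedra whose projections have arbitrarily small order of semismoothness.

We ask where the chain (CRCQ), (SCRCQ), (AIPCQ), (GAIPCQ) ends. For the existence of multipliers there is a weakest qualification (Gould and Tolle, 1971), and the same is true for limits of approximate KKT points (Andreani et al., 2016). For semismoothness on a neighborhood, the answer is as follows.

1. Suppose that $f_0$ is the maximum of its pieces. If $n=1$, or if $q=1$ and either $n=2$ or $m\le1$, then (GAIPCQ) is the weakest qualification (Theorem 4.1).
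2. For all $n,q,m$, there are Borel qualifications $Q_\alpha$, one for each countable ordinal, such that every sufficient Borel qualification implies one of them (Theorem 3.1). (GAIPCQ) implies $Q_{q+m}$, and o-minimality implies $Q_{n+1}$.
3. Outside the cases in item 1, no sufficient Borel qualification is the weakest one. The programs whose $g$ is semismooth on $R^n$ form a complete coanalytic set, so no Borel condition on the data characterizes them (Theorem 4.2).

Items 2 and 3 also hold for the larger class of Souslin conditions, which may ask for the existence of auxiliary objects such as a better representation or a change of variables. The examples need only two $C^\infty$ strongly convex pieces in the plane. In $R^3$ one can use an objective satisfying (AIPCQ) together with one linear constraint. These results concern semismoothness on open sets. They do not exclude a test at a single point, and Lemma 3.2 is such a test. Nor do they concern piecewise smoothness.

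The method comes from the theory of everywhere differentiable functions. Coding trees by small bumps goes back to Mazurkiewicz (1936), and our hierarchy is modeled on the rank of Kechris and Woodin (1986); see also Westrick (2014). The secant condition in Section 3 is a form of the condition (b) of Whitney (1965). Related ideas appear in Gfrerer and Outrata (2021) and Davis and Drusvyatskiy (2022). To our knowledge, no earlier result limits all possible qualifications for semismoothness in this way.

Section 2 fixes notation and records the results we quote. Section 3 builds the hierarchy, Section 4 proves the dichotomy, and Section 5 concludes.

## 2. DEFINITIONS AND BASIC PROPERTIES

The following assumptions are in force throughout.

**Assumption 2.1.** $f_0:R^n\to R$ is convex, and there are $h_1,\dots,h_q\in C^2(R^n)$ with $f_0(y)\in\{h_1(y),\dots,h_q(y)\}$ for all $y$.

**Assumption 2.2.** Each $f_i$, $i\in I$, is convex and $C^2$ on $R^n$.

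**Assumption 2.3.** There is $\hat y$ with $f_i(\hat y)<0$ for all $i\in I$.

The first two are those of Meng and Zhao (2004). The third supplies the multipliers used in their argument. For $y\in D$, put

$$J(y)=\{j:h_j(y)=f_0(y)\},\quad K(y)=\{j:y\in\operatorname{cl}\operatorname{int}\{h_j=f_0\}\},\quad I(y)=\{i\in I:f_i(y)=0\}.$$

**Proposition 2.1** (Pang and Ralph, 1996; Mifflin et al., 1999). *We have $\partial f_0(y)=\operatorname{conv}\{\nabla h_j(y):j\in K(y)\}$, and $\nabla^2h_j(y)\succeq0$ for $j\in K(y)$.*

We regard the indices of pieces and of constraints as disjoint, and list all these functions as $\psi_l$. Let $\sigma_l=1$ for a piece and $\sigma_l=0$ for a constraint, and set

$$\xi_l(y)=(\nabla\psi_l(y),\sigma_l),\qquad A(y)=K(y)\cup I(y).$$

Note that $A(y)\subseteq A(z)$ for $y\in D$ near $z$. By Proposition 2.1 and Slater's condition,

$$v\in\partial f(y)\iff(v,1)=\sum_{l\in A(y)}\lambda_l\,\xi_l(y)\ \text{ for some }\lambda\ge0.\tag{2}$$

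The multipliers stay bounded when $(y,v)$ does, since $\langle\nabla f_i(y),y-\hat y\rangle\ge-f_i(\hat y)>0$ for $i\in I(y)$. Also, $p(x)=y$ exactly when $M(x-y)\in\partial f(y)$.

Write $\psi_\delta=\sum_l\delta_l\psi_l$, and call $\delta$ *balanced* if $\sum_l\delta_l\sigma_l=0$. If $\delta$ is balanced and supported in $A(y)$, then $\psi_\delta(y)=0$. For an index set $B$, define

$$N_B(y)=\{\nabla\psi_\delta(y):\delta\text{ balanced and supported in }B\},\qquad N(y)=N_{A(y)}(y).$$

By (2), $N(y)$ is the subspace parallel to the affine hull of $\partial f(y)$.

**Definition 2.1.** A locally Lipschitz map $F$ is *semismooth* at $x$ if it is directionally differentiable at $x$ and

$$\sup_{V\in\partial F(w)}\|F(w)-F(x)-V(w-x)\|=o(\|w-x\|)\quad\text{as }w\to x.$$

It is *strongly semismooth* if the right side can be replaced by $O(\|w-x\|^2)$.

Here $\partial F$ is the generalized Jacobian of Clarke (1983). It is unchanged when a null set of differentiability points is ignored (Warga, 1981), so it suffices to prove the estimate with $V=F'(w)$ for almost every $w$. Any directional derivative $F'(w;d)$ equals $Vd$ for some $V\in\partial F(w)$ (Qi and Sun, 1993). Clearly $g$ and $p$ are (strongly) semismooth at the same points.

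**Definition 2.2** (Meng and Zhao, 2004). (GAIPCQ) holds at $z\in D$ if the following is true. Whenever $y^k\to z$ in $D$, $B\subseteq J(y^k)\cup I(y^k)$, and $\{\xi_l(y^k)\}_{l\in B}$ is linearly independent for every $k$, the family $\{\xi_l(z)\}_{l\in B}$ is linearly independent.

Fix $n,q,m$. Let $\mathcal P$ be the set of programs $P=(f_0,h_1,\dots,h_q,f_1,\dots,f_m)$ satisfying our assumptions, with the topology of locally uniform convergence of $f_0$, and of the other functions together with their derivatives of order at most two. Assumptions 2.1 and 2.2 are closed conditions and Assumption 2.3 is open, so $\mathcal P$ is a Polish space.

A subset of a Polish space is *Souslin* (or analytic) if it is a projection of a Borel subset of a product with another Polish space. Complements of Souslin sets are *coanalytic*.

**Definition 2.3.** A *qualification* is a set $Q$ of pairs $(P,z)$ with $P\in\mathcal P$ and $z\in D$. It is *sufficient* if $(P,p(x))\in Q$ implies that $g$ is semismooth on a neighborhood of $x$. We call $Q'$ *weaker* than $Q$ if $Q\subseteq Q'$.

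We will repeatedly use the fact that projecting an $F_\sigma$ set along a Euclidean factor gives an $F_\sigma$ set. For example, the existence of a point within $1/k$ of $z$ at which $B$ is active and independent is an $F_\sigma$ condition on $(P,z)$. Hence (GAIPCQ) is Borel. A qualification for $C^\infty$ data that is Souslin in the $C^\infty$ topology is also Souslin in $\mathcal P$, since continuous images of Souslin sets are Souslin.

A *tree* is a nonempty set of finite sequences of positive integers that is closed under taking initial segments. It is *well founded* if it has no infinite branch. Trees form a compact metrizable space under pointwise convergence of indicator functions. A relation $\prec$ is well founded if it has no infinite descending chain, and its rank function is then $\rho(\tau)=\sup\{\rho(\tau')+1:\tau'\prec\tau\}$.

**Proposition 2.2** (Kechris, 1995, Theorems 27.1 and 31.1).

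*(i) The well-founded trees form a complete coanalytic set. That is, this set is coanalytic, and every coanalytic subset of a zero-dimensional Polish space is a continuous preimage of it. In particular, it is not Souslin.*

*(ii) The rank function of a well-founded Souslin relation on a Polish space is bounded by a countable ordinal.*

## 3. SEMISMOOTHNESS OF $g$ UNDER A HIERARCHY OF QUALIFICATIONS

We first translate semismoothness into a condition on the subspaces $N(y)$. For maxima of smooth functions, the next lemma is a known consequence of twice epi-differentiability (Rockafellar and Wets, 1998, Chapter 13).

**Lemma 3.1.** *The map $p$ is directionally differentiable everywhere.*

*Proof.* Fix $x$ and $d$, and put $z=p(x)$. The quotient $(p(x+td)-z)/t$ is bounded and continuous in $t>0$, so its cluster set as $t\downarrow0$ is connected. It suffices to show that this set is finite.

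Let $u$ be a cluster point, attained along $t_k$, and put $y^k=p(x+t_kd)$. We may assume that $A(y^k)=B\subseteq A(z)$ is constant and that multipliers $\lambda^k$ for $g(x+t_kd)\in\partial f(y^k)$ converge to some $\lambda$. Then $(g(x),1)=\sum_{l\in B}\lambda_l\xi_l(z)$. Expanding (2) at $z$ gives

$$M(d-u)-\nabla^2\psi_\lambda(z)u=\lim_k t_k^{-1}\nabla\psi_{\lambda^k-\lambda}(z)\in N_B(z).$$

For balanced $\delta$ supported in $B$, we have $\psi_\delta(y^k)=\psi_\delta(z)=0$. Hence $u\perp N_B(z)$, and $u^T\nabla^2\psi_\delta(z)u=0$ whenever $\nabla\psi_\delta(z)=0$. In particular, $u$ is the unique minimizer on $N_B(z)^\perp$ of the strictly convex function

$$L_\lambda(u)=\tfrac12u^T\big(M+\nabla^2\psi_\lambda(z)\big)u-d^TMu.$$

Let $(u',\lambda')$ arise in the same way with the same $B$. Taking $\delta=\lambda-\lambda'$ shows that $L_\lambda$ and $L_{\lambda'}$ agree at both $u$ and $u'$. Thus

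$$L_\lambda(u)\le L_\lambda(u')=L_{\lambda'}(u')\le L_{\lambda'}(u)=L_\lambda(u),$$

and $u=u'$. So each $B$ contributes at most one cluster point. □

For $y,z\in D$, let $\theta(y,z)$ be the length of the orthogonal projection of $y-z$ onto $N(y)$. We say that the *secant condition* (SC) holds at $z$ if $\theta(y,z)=o(\|y-z\|)$ as $y\to z$ in $D$.

**Lemma 3.2.** *Let $z\in D$.*

*(i) If (SC) holds at $z$, then $g$ is semismooth at every $x\in p^{-1}(z)$. It is strongly semismooth there if, in addition, the $\psi_l$ are $C^3$ and $\theta(y,z)=O(\|y-z\|^2)$.*

*(ii) If (SC) fails at $z$, then $g$ is not semismooth at some $x=z+M^{-1}\nabla\psi_\lambda(z)\in p^{-1}(z)$ with all $\lambda_l\in[0,1]$.*

*Proof.* (i) For an index set $B$, let $W_B$ consist of those $w$ for which $B\subseteq A(p(w))$, the vectors $\xi_l(p(w))$, $l\in B$, are independent, and $(g(w),1)$ is a nonnegative combination of them. These Borel sets cover $R^n$ by Carathéodory's theorem. Hence almost every $w$ is a point of differentiability of $p$ and a density point of some $W_B$ containing it. Fix such $w$ and $B$, and write $y=p(w)$ and $V=p'(w)$.

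On $W_B$ the multiplier $\lambda$ is given by the least-squares formula, which is differentiable at $w$. At a density point we may differentiate identities valid on $W_B$. Apply this to (2) and to $\psi_\delta\circ p=0$, for balanced $\delta$ supported in $B$. With $G=M+\nabla^2\psi_\lambda(y)\succeq M$, we get

$$Vd\perp N_B(y),\qquad Md-GVd\in N_B(y)\qquad\text{for all }d.$$

Therefore $V=SM$, where $S=Z(Z^TGZ)^{-1}Z^T$ and the columns of $Z$ form an orthonormal basis of $N_B(y)^\perp$. (Take $S=0$ if this space is trivial.) We have $\|S\|\le\|M^{-1}\|$ and $\ker S=N_B(y)$, and $SG$ is the identity on $N_B(y)^\perp$. Since $p$ is constant on the convex set $y+M^{-1}\partial f(y)$, which contains $w$, the matrix $S$ vanishes on $N(y)$. Thus $N_B(y)=N(y)$.

Now let $w\to x$ through such points. Then $y-z=O(\|w-x\|)$, and Taylor's formula gives

$$M(w-x)=G(y-z)+\big(\nabla\psi_\lambda(z)-g(x)\big)+o(\|w-x\|).\tag{3}$$

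In particular, $\nabla\psi_\lambda(z)-g(x)=O(\|w-x\|)$. The vector $\nabla\psi_\lambda(z)$ lies in a translate of $N_B(z)$ that depends only on $B$. There are finitely many such closed sets, so for $w$ near $x$ this one contains $g(x)$. Consequently $\nabla\psi_\lambda(z)-g(x)=\nabla\psi_\delta(z)$ for a balanced $\delta$ supported in $B$ with $\delta=O(\|w-x\|)$. Since $S\nabla\psi_\delta(y)=0$, we obtain $S\nabla\psi_\delta(z)=O(\|w-x\|^2)$.

Multiplying (3) by $S$ now yields

$$\|p(w)-p(x)-V(w-x)\|=\|(y-z)-SG(y-z)\|+o(\|w-x\|)\le\kappa\,\theta(y,z)+o(\|w-x\|),$$

with $\kappa$ independent of $w$. For $C^3$ data the remainders are $O(\|w-x\|^2)$. Together with Lemma 3.1, this proves (i).

(ii) Choose $\varepsilon>0$ and $y^k\to z$ with $\theta(y^k,z)>\varepsilon\|y^k-z\|$ and with $A(y^k)=B$ constant. Fix $\lambda$ supported in $B$, with $0<\lambda_l\le1$ on $B$ and $\sum_l\lambda_l\sigma_l=1$. Put

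$$v^k=\nabla\psi_\lambda(y^k),\qquad w^k=y^k+M^{-1}v^k,\qquad x=z+M^{-1}\nabla\psi_\lambda(z).$$

Then $p(w^k)=y^k$, $p(x)=z$, and $d^k:=w^k-x=O(\|y^k-z\|)$.

Monotonicity of $\partial f$ gives $\langle g(w^k+td^k)-v,\;p(w^k+td^k)-y^k\rangle\ge0$ for every $v\in\partial f(y^k)$. Dividing by $t\downarrow0$, we get $\langle v^k-v,p'(w^k;d^k)\rangle\ge0$. Since $v^k$ lies in the relative interior of $\partial f(y^k)$, it follows that $p'(w^k;d^k)\perp N(y^k)$. Hence some $V\in\partial p(w^k)$ satisfies

$$\|p(w^k)-p(x)-Vd^k\|\ge\theta(y^k,z)>\varepsilon\|y^k-z\|,$$

which is not $o(\|d^k\|)$. □

**Corollary 3.1.** *A qualification $Q$ is sufficient if and only if, for every $(P,z)\in Q$, (SC) holds at all points of $D$ near $z$.*

*Proof.* The "if" part follows from Lemma 3.2(i) and the continuity of $p$. Conversely, suppose that (SC) fails at points $z^k\to z$. Lemma 3.2(ii) gives a bounded sequence $x^k\in p^{-1}(z^k)$ at which $g$ is not semismooth. Any cluster point of it lies in $p^{-1}(z)$. □

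We now grade (SC) by how far it is from holding uniformly.

**Definition 3.1.** Call $(z,y)\in D\times D$ an *$\varepsilon$-pair* if $\theta(y,z)>\varepsilon\|y-z\|$. For closed $F\subseteq D$, let $F'_\varepsilon$ be the closed set of points of $F$ every neighborhood of which contains both points of an $\varepsilon$-pair $(z,y)$ with $z\in F$. Define

$$D^0_\varepsilon=D,\qquad D^{\beta+1}_\varepsilon=(D^\beta_\varepsilon)'_\varepsilon,\qquad D^\alpha_\varepsilon=\bigcap_{\beta<\alpha}D^\beta_\varepsilon\ \text{ for limit }\alpha.$$

For a countable ordinal $\alpha$, the qualification $Q_\alpha$ holds at $z\in D$ if some neighborhood of $z$ misses $D^\alpha_\varepsilon$ for all $\varepsilon>0$.

These qualifications involve only the gradients of the active functions, and they become weaker as $\alpha$ increases. For two $\varepsilon$-pairs, write $(z',y')\prec_\varepsilon(z,y)$ if

$$\|z'-z\|<\tfrac{\varepsilon}{8}\|y-z\|\quad\text{and}\quad\|y'-z'\|<\tfrac12\|y-z\|.$$

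**Lemma 3.3.** *If $(z_k,y_k)$ is an infinite $\prec_\varepsilon$-descending chain, then $z_k$ converges to a point at which (SC) fails.*

*Proof.* Necessarily $\varepsilon<1$. The numbers $r_k=\|y_k-z_k\|$ are at least halved at each step, so $z_k\to z\in D$ with $\|z-z_k\|\le\varepsilon r_k/4$. Hence $\theta(y_k,z)>3\varepsilon r_k/4$, whereas $\|y_k-z\|\le5r_k/4$. □

**Proposition 3.1.** *Each $Q_\alpha$ is sufficient and Borel.*

*Proof.* A point $z\in D\setminus D^\alpha_\varepsilon$ belongs to $D_\varepsilon^\beta\setminus D_\varepsilon^{\beta+1}$ for some $\beta$. Thus $\theta(y,z)\le\varepsilon\|y-z\|$ for $y$ near $z$. If this is so for every $\varepsilon$, then (SC) holds at $z$. Sufficiency follows from Corollary 3.1.

The set $\{(P,y,v):y\in D,\ v\in\partial f(y)\}$ is closed, because the subgradient inequality need only be tested at strictly feasible points. Moreover, $(z,y)\in D\times D$ is an $\varepsilon$-pair exactly when some $v,v'\in\partial f(y)$ satisfy

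$$\langle v-v',y-z\rangle>\varepsilon\|v-v'\|\,\|y-z\|.\tag{4}$$

So being an $\varepsilon$-pair is an $F_\sigma$ condition on $(P,\varepsilon,z,y)$.

We show by induction that $\{P:D^\alpha_\varepsilon\cap\Omega\ne\emptyset\}$ is Borel for every compact $\Omega$. For $\alpha=0$ it is closed. At a limit ordinal it is, by compactness, the intersection of the earlier sets. Finally, $D^{\beta+1}_\varepsilon$ meets $\Omega$ if and only if, for every $k$, there is a closed rational ball $\Omega'$ in the open $1/k$-neighborhood of $\Omega$ such that

- $D^\beta_\varepsilon$ meets $\Omega'$, and
- some $y\in D$ and $v,v'\in\partial f(y)$ satisfy (4) and $\|y-z\|<1/k$ for all $z\in\Omega'$.

The first condition is Borel by induction, and the second is $F_\sigma$. The sets $D^\alpha_\varepsilon$ grow as $\varepsilon$ decreases, so rational balls and rational $\varepsilon$ suffice in the definition of $Q_\alpha$. Hence $Q_\alpha$ is Borel. □

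The two main known sufficient conditions occupy finite levels.

**Proposition 3.2.** *(i) (GAIPCQ) implies $Q_{q+m}$. (ii) If the data are semialgebraic, or definable in an o-minimal structure, then $Q_{n+1}$ holds at every point of $D$.*

*Proof.* (i) Let (GAIPCQ) hold at $\bar z$. There are finitely many index sets, so $\bar z$ has an open neighborhood $U$ with the following property: if $y\in U\cap D$, $B\subseteq A(y)$, and $\{\xi_l(y)\}_{l\in B}$ is independent, then $\{\xi_l\}_{l\in B}$ is independent throughout $U$. We claim that $|A(z)|>k$ for all $z\in U\cap D^k_\varepsilon$. The case $k=q+m$ then proves (i).

The claim is clear for $k=0$. Assume it for $k$, and let $z_0\in U\cap D^k_\varepsilon$ have $|A(z_0)|=k+1$. For $z\in D_\varepsilon^k$ and $y\in D$ near $z_0$, we have $A(y)\subseteq A(z_0)=A(z)$. Choose $B\subseteq A(y)$ indexing a basis of the span of the $\xi_l(y)$, $l\in A(y)$. This family is independent at $z_0$. So each unit vector of $N(y)$ equals $\nabla\psi_\delta(y)$ with $\delta$ balanced, supported in $B$, and uniformly bounded. Since $\psi_\delta(y)=\psi_\delta(z)=0$, we get $\theta(y,z)=O(\|y-z\|^2)$ uniformly near $z_0$. Thus $z_0\notin D_\varepsilon^{k+1}$.

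(ii) By Bolte et al. (2009), $g$ is semismooth everywhere, so (SC) holds on $D$. Let $F\subseteq D$ be closed. If $F'_\varepsilon$ contained a nonempty set $F\cap U$ with $U$ open, we could choose an infinite $\prec_\varepsilon$-descending chain with first points in $F\cap U$, contrary to Lemma 3.3. Hence $F'_\varepsilon$ is nowhere dense in $F$. For finite $k$ the sets $D_\varepsilon^k$ are definable, so their dimension drops at each step (van den Dries, 1998, Chapter 4). Therefore $D_\varepsilon^{n+1}=\emptyset$. □

**Theorem 3.1.** *Every sufficient Souslin qualification $Q$ is contained in $Q_\alpha$ for some countable ordinal $\alpha$.*

*Proof.* Consider the tuples $\tau=(P,z,(\varepsilon_k,z_k,y_k)_{k\ge1})$ such that $(P,z)\in Q$ and each $(z_k,y_k)$ is an $\varepsilon_k$-pair of $P$ in the open ball of radius $1/k$ about $z$. Write $\tau'\prec\tau$ if the two tuples have the same $P$, $z$ and $(\varepsilon_k)$, and $(z'_k,y'_k)\prec_{\varepsilon_k}(z_k,y_k)$ for every $k$. This relation is Souslin, since it is defined by $(P,z)\in Q$ and countably many Borel conditions.

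By Lemma 3.3, an infinite descending chain would produce, for every $k$, a point within $1/k$ of $z$ at which (SC) fails. This contradicts Corollary 3.1. Hence $\prec$ is well founded, and by Proposition 2.2(ii) all its ranks are smaller than some countable ordinal $\gamma$.

We claim that $\rho(\tau)\ge\beta$ whenever $z_k\in D^\beta_{\varepsilon_k}$ for all $k$. Indeed, let $\beta'<\beta$. Each $z_k$ lies in $D^{\beta'+1}_{\varepsilon_k}$, so there are $\varepsilon_k$-pairs arbitrarily close to $z_k$ with first point in $D^{\beta'}_{\varepsilon_k}$. They give a tuple $\tau'\prec\tau$, and $\rho(\tau')\ge\beta'$ by induction. Thus $\rho(\tau)>\beta'$.

Suppose now that $(P,z)\in Q\setminus Q_{\gamma+1}$. For each $k$, the open ball of radius $1/k$ about $z$ meets some $D^{\gamma+1}_{\varepsilon_k}$. It therefore contains an $\varepsilon_k$-pair with first point in $D^\gamma_{\varepsilon_k}$. The resulting tuple has rank at least $\gamma$, a contradiction. □

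## 4. EXISTENCE AND NONEXISTENCE OF A WEAKEST QUALIFICATION

We begin with the cases in which the hypothesis of Meng and Zhao is optimal.

**Theorem 4.1.** *Let $f_0=\max_jh_j$. Suppose that $n=1$, or that $q=1$ and either $n=2$ or $m\le1$. Then (GAIPCQ) holds at $z\in D$ if and only if $g$ is semismooth at every point of $p^{-1}(z)$. In particular, for such programs every sufficient qualification implies (GAIPCQ).*

*Proof.* The "only if" part follows from Propositions 3.1 and 3.2(i).

Suppose that (GAIPCQ) fails for a set $B$ and a sequence $y^k\to z$. Then $y^k\ne z$. If $B$ contains no piece, we pass to a subsequence and add an active one; this preserves independence at $y^k$ and dependence at $z$. By Slater's condition, active constraints have nonzero gradients. Dependence at $z$ therefore forces $B$ to contain two pieces or two constraints. This is impossible when $q=1$ and $m\le1$.

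In the other two cases, $|B|\ge n+1$. Since $f_0=\max_jh_j$, we have $\nabla h_j(y^k)\in\partial f_0(y^k)$ for all $j\in J(y^k)$. Hence $\dim N(y^k)\ge|B|-1\ge n$, and $\theta(y^k,z)=\|y^k-z\|$. Now apply Lemma 3.2(ii). □

The cases not covered by Theorem 4.1 are exactly

$$n\ge2\ \text{ and }\ q\ge2,\qquad\text{or}\qquad n\ge3\ \text{ and }\ m\ge2.\tag{5}$$

To treat them, we attach a planar function to each tree. Its kinks will be horizontal segments that approach every point tangentially, except at the ends of infinite branches.

For a finite sequence $s$, let $sk$ denote $s$ followed by $k$. Starting from $t_\emptyset=0$ and $r_\emptyset=1/10$, define

$$d_{sk}=4^{-k}r_s,\qquad t_{sk}=t_s+d_{sk},\qquad r_{sk}=d_{sk}^2.$$

In the plane, put $a_s=(t_s,0)$ and $b_s=(t_s,r_s)$. Let $C_s$ be the closed disc of radius $2r_s$ about $a_s$. Let $\Delta_s\subset C_s$ be the open disc of radius $r_s/4$ about $b_s$, and let $\Sigma_s$ be its open horizontal diameter. Since $r_{sk}\le d_{sk}/40$,

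$$0.95\,d_{sk}\le\|u-a_s\|\le1.05\,d_{sk}\quad\text{and}\quad|u_2|\le3\|u-a_s\|^2\qquad\text{for }u\in C_{sk}.\tag{6}$$

Thus the discs $C_{sk}$, $k\ge1$, are disjoint, converge to $a_s$ without containing it, and lie within $0.3\,r_s$ of $a_s$. They are contained in $C_s$ and miss $\operatorname{cl}\Delta_s$. It follows that the discs $\operatorname{cl}\Delta_s$ are pairwise disjoint. They also miss the horizontal axis.

Let $\chi\in C^\infty(R^2)$ be positive on the open unit disc and zero elsewhere, and set

$$\phi_s(u)=\gamma_s\,(u_2-r_s)\,\chi\big(4(u-b_s)/r_s\big).$$

Enumerate the finite sequences. For the $i$th one, choose $\gamma_s>0$ so small that all partial derivatives of $\phi_s$ of order at most $i+2$ are bounded by $2^{-i-1}$. For a tree $T$, put

$$\phi_T=\sum_{s\in T}\phi_s,\qquad\Sigma_T=\bigcup_{s\in T}\Sigma_s.$$

Then $T\mapsto\phi_T$ is continuous into $C^\infty(R^2)$, and $\|\nabla^2\phi_T\|\le1$. Outside the discs $\Delta_s$, $s\in T$, the function $\phi_T$ vanishes with all its derivatives. Hence its zeros with nonzero gradient are exactly the points of $\Sigma_T$, and there the gradient is parallel to $e_2$.

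**Lemma 4.1.** *Let $T$ be well founded and $\bar u\in\operatorname{cl}\Sigma_T$. For some $s\in T$, one of the following holds.*

*(a) $\bar u\in\operatorname{cl}\Sigma_s$, and $\Sigma_T$ coincides with $\Sigma_s$ near $\bar u$.*

*(b) $\bar u=a_s$, and near $\bar u$ the set $\Sigma_T$ lies in the union of the discs $C_{sk}$ with $sk\in T$.*

*In both cases, $|u_2-\bar u_2|=O(\|u-\bar u\|^2)$ as $u\to\bar u$ in $\Sigma_T$.*

*Proof.* The nodes $s\in T$ with $\bar u\in C_s$ form a nonempty chain, which is finite because $T$ is well founded. Let $s$ be its last node. By (6), the segments of nodes that do not extend $s$ stay at positive distance from $C_s$. So near $\bar u$, the set $\Sigma_T$ consists of $\Sigma_s$ and of segments inside the discs $C_{sk}$, $sk\in T$. These discs do not contain $\bar u$ and accumulate only at $a_s$. This gives (a) if $\bar u\ne a_s$, and (b) otherwise. The estimate is trivial in case (a) and follows from (6) in case (b). □

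Write $\phi(y)=\phi_T(y_1,y_2)$, and consider three programs:

$$\begin{aligned}
&\text{(I)}&&\min\ \|y\|^2+\max\{0,\phi(y)\},&&n\ge2;\\
&\text{(II)}&&\min\ \|y\|^2+\max\{0,\phi(y)-y_n\}\quad\text{s.t. }-y_n\le0,&&n\ge3;\\
&\text{(III)}&&\min\ \|y\|^2\quad\text{s.t. }c(y)\le0,\ \ c(y)+\phi(y)\le0,&&n\ge3,
\end{aligned}$$

where $c(y)=y_1^2+\dots+y_{n-1}^2-y_n$ in (III). All pieces are $C^\infty$ and strongly convex, the constraints are convex, Slater's condition holds, and the unique solution is $0$. By repeating pieces and adding constraints $f_i\equiv-1$, programs (I) and (III) cover all cases in (5). In (II), the two pieces have different gradients at every point, so the objective alone satisfies (AIPCQ).

Set $c=0$ in (I) and $c=-y_n$ in (II). In all three programs, $N(y)$ is then spanned by the gradients of those of the functions $c$ and $c+\phi$ that vanish at $y$.

Let $\iota(u)\in R^n$ have first two coordinates $u$ and all others zero, except that its last coordinate is $\|u\|^2$ in (III). This map is $1.1$-Lipschitz on $C_\emptyset$. It sends zeros of $\phi_T$ into $D$, and $e_2\in N(\iota(u))$ for $u\in\Sigma_T$. If $s\in T$ and $a$ is a point of the horizontal axis with $\|a-a_s\|\le0.3\,r_s$, then $\theta(\iota(b_s),\iota(a))\ge r_s$ and $\|\iota(b_s)-\iota(a)\|<2r_s$. Hence

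$$(\iota(a),\iota(b_s))\ \text{ is a }\tfrac12\text{-pair.}\tag{7}$$

**Lemma 4.2.** *In each of (I), (II) and (III), $g$ is strongly semismooth on $R^n$ if $T$ is well founded. Otherwise, $g$ fails to be semismooth at some point.*

*Proof.* Let $T$ be well founded, and fix $z\in D$. By Lemma 3.2(i), it suffices to prove that $\theta(y,z)=O(\|y-z\|^2)$.

In (I), $N(y)$ is the line through $e_2$ if $(y_1,y_2)\in\Sigma_T$, and is trivial otherwise. So Lemma 4.1 gives the estimate.

In (II) and (III), let $\psi\in\{c,c+\phi\}$ vanish at a point $y$ close to $z$. Then $\psi(z)=0$, so $\langle\nabla\psi(y),y-z\rangle=O(\|y-z\|^2)$. The last coordinate of $\nabla\psi$ is $-1$. This settles the case $\dim N(y)\le1$. If $\dim N(y)=2$, then $(y_1,y_2)\in\Sigma_T$, and $N(y)$ is spanned by $\nabla c(y)$ and $e_2$. These two vectors are uniformly independent near $z$, because $n\ge3$. Lemma 4.1 bounds the inner product of $y-z$ with $e_2$, and the estimate follows.

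Now let $T$ have an infinite branch. The discs $C_s$ along it shrink to a point $a$ of the horizontal axis, and $\|a-a_s\|\le0.3\,r_s$ for each $s$ on the branch. By (7), (SC) fails at $\iota(a)$, and Lemma 3.2(ii) applies. □

Define well-founded trees $T_\alpha$ by recursion. Let $T_0=\{\emptyset\}$. For countable $\alpha>0$, take a sequence $(\beta_k)$ that lists every $\beta<\alpha$ infinitely often, and attach a copy of $T_{\beta_k}$ at the $k$th child of the root. The subtree at each node $s$ is then a copy of some $T_\beta$, and we write $\operatorname{ht}(s)=\beta$.

**Lemma 4.3.** *For $T=T_\alpha$, each of (I), (II) and (III) violates $Q_\alpha$ at $0$. If $\alpha\ge1$, then (I) satisfies $Q_{\alpha+1}$ everywhere.*

*Proof.* We show by induction on $\beta$ that $\iota(a_s)\in D^\beta_{1/2}$ whenever $\operatorname{ht}(s)\ge\beta$. The zero and limit cases are immediate. If $\operatorname{ht}(s)\ge\beta+1$, then infinitely many children $sk$ have height $\beta$. By (7), the pairs $(\iota(a_{sk}),\iota(b_{sk}))$ are $\frac12$-pairs. Their first points lie in $D^\beta_{1/2}$, and they converge to $\iota(a_s)$. Thus $\iota(a_s)\in D_{1/2}^{\beta+1}$. Taking $s=\emptyset$ proves the first assertion.

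For (I), fix $\varepsilon>0$, and let $F^\beta$ be the projection of $D^\beta_\varepsilon$ onto the first two coordinates. An $\varepsilon$-pair projects to a pair $(u',u)$ with $u\in\Sigma_T$ and $|u_2-u'_2|>\varepsilon\|u-u'\|$. Call such a pair *steep*. Every point of $F^{\beta+1}$ is a limit of steep pairs with $u'\in F^\beta$. Hence $F^1\subseteq\operatorname{cl}\Sigma_T$, and Lemma 4.1 gives $F^2\subseteq\{a_s:s\in T\}$.

It remains to show that $a_s\notin F^{\operatorname{ht}(s)+1}$. We use induction on the height.

If $\operatorname{ht}(s)=0$, then $a_s\notin\operatorname{cl}\Sigma_T$.

If $\operatorname{ht}(s)=1$, then near $a_s$ the set $\operatorname{cl}\Sigma_T$ consists of $a_s$ and the horizontal segments $\operatorname{cl}\Sigma_{sk}$. Take two points in different members of this list, and let $d$ be the largest $d_{sk}$ involved. Their second coordinates differ by at most $d^2$, and by (6) their distance is at least $d/2$. So no steep pair with $u'\in F^1$ lies close to $a_s$.

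If $\operatorname{ht}(s)=\beta\ge2$, the induction hypothesis shows that $F^\beta$ has no point near $a_s$ other than possibly $a_s$. By Lemma 4.1, there is no steep pair $(a_s,u)$ with $u$ close to $a_s$.

Thus $F^{\alpha+1}=\emptyset$ for every $\varepsilon>0$. □

We can now prove the main result.

**Theorem 4.2.** *Suppose that $n,q,m$ satisfy (5).*

*(i) For every sufficient Souslin qualification $Q$, there is a program that violates $Q$ at its unique solution although $g$ is strongly semismooth on $R^n$. Its objective is a maximum of $C^\infty$ strongly convex functions and its constraints are $C^\infty$. If $n\ge3$, $q\ge2$ and $m\ge1$, it can be taken of the form (II).*

*(ii) Every sufficient Souslin qualification has a strictly weaker sufficient Borel qualification. If $q\ge2$, then $Q_\alpha\subsetneq Q_{\alpha+1}$ for every countable $\alpha\ge1$.*

*(iii) The set of $P\in\mathcal P$ for which $g$ is semismooth on $R^n$ is complete coanalytic. No Souslin subset of it contains all programs with $C^\infty$ pieces and constraints for which $g$ is strongly semismooth on $R^n$.*

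*Proof.* By Theorem 3.1, $Q\subseteq Q_\alpha$ for some $\alpha$. The program $P$ built from $T_\alpha$ proves (i), by Lemmas 4.2 and 4.3.

For this program, the singleton $\{(P,0)\}$ is a sufficient Borel qualification. By Theorem 3.1 it lies in some $Q_\beta$, and necessarily $\beta>\alpha$. Hence $Q\subsetneq Q_\beta$. The second assertion of (ii) is Lemma 4.3.

By Lemma 3.2, $g$ fails to be semismooth somewhere exactly when there are $z\in D$, $\varepsilon>0$ and $y^k\to z$ such that every $(z,y^k)$ is an $\varepsilon$-pair. This is a Souslin condition, so the set in (iii) is coanalytic. The map from trees to programs is continuous. By Lemma 4.2, the preimage of this set is the set of well-founded trees, and the same is true of any subset containing all the strongly semismooth examples. Proposition 2.2(i) completes the proof. □

One consequence can be stated without descriptive set theory. It shows that the usual rules for producing semismooth maps cannot account for all Moreau–Yosida gradients, even when countably many new building blocks are allowed.

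**Corollary 4.1.** *Let $\mathcal F$ be a countable family of semismooth maps between Euclidean spaces. Let $\mathcal C$ be the smallest class of everywhere defined maps that contains $\mathcal F$, all piecewise $C^1$ maps and all locally Lipschitz semialgebraic maps, and that is closed under pairing, composition and inversion of locally bi-Lipschitz homeomorphisms. Then, for each $n\ge2$, some program of the form (I) has a strongly semismooth $g$ that does not belong to $\mathcal C$.*

*Proof.* Every member of $\mathcal C$ is semismooth. See Facchinei and Pang (2003, Section 7.4) for piecewise smooth maps and compositions, Bolte et al. (2009) for semialgebraic maps, and Pang et al. (2003) for inverses.

In the topology of locally uniform convergence, the generators form Souslin sets. For piecewise $C^1$ maps, one quantifies over the pieces. A continuous map is semialgebraic exactly when the graph of each component lies in the zero set of a nonzero polynomial, which is an $F_\sigma$ condition, and being locally Lipschitz is Borel. The three operations have Borel graphs. So the members of $\mathcal C$ from $R^n$ to $R^n$ form a Souslin set.

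In (I), $g$ depends continuously on $T$, by strong convexity of the proximal subproblem. The trees with $g\in\mathcal C$ therefore form a Souslin set, and by Lemma 4.2 all of them are well founded. By Proposition 2.2(i), some well-founded tree lies outside this set. □

**Remark 4.1** (Equality constraints). Replace the inequality in (II) by the equation $y_n=0$. Then $p$ is the $M$-orthogonal projection onto this hyperplane, followed by the proximal map of (I) for the induced metric. So $g$ is semismooth on $R^n$ exactly when $T$ is well founded. Without the equation, the program satisfies (GAIPCQ) everywhere. This bears on the question left open by Meng and Zhao (2004): for $n\ge3$, no Borel condition on the data tells exactly when adding one linear equation preserves semismoothness on $R^n$.

**Remark 4.2** (Semismoothness at the solutions). When the solution is not unique, the obstruction persists even if semismoothness is required only at solutions. Let $n=2$ and $E=[-1,1]\times\{0\}$. Take a $C^\infty$ function $\zeta$ that vanishes on $(-\infty,0]$ and has $\zeta''>0$ on $(0,\infty)$. Let $\omega$ be a sum, with rapidly decreasing positive weights, of the functions $\zeta\circ\ell$, where $\ell$ runs over the rational affine functions that are nonpositive on $E$. Then $\omega$ is $C^\infty$ and convex, vanishes exactly on $E$, and has a positive definite Hessian off $E$.

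Decrease each $\gamma_s$ so that $\nabla^2(\omega+\phi_s)\succeq0$ on $\operatorname{cl}\Delta_s$. Then $\omega+\phi_T$ is convex for every $T$. The function $\omega+\max\{0,\phi_T\}$ has the same subspaces $N(y)$ as (I). Its solution set is $E$, and $p^{-1}(z)=\{z\}$ for $z\in E$. Infinite branches end in $E$. By the proof of Lemma 4.2, $g$ is semismooth at every solution exactly when $T$ is well founded. Hence this property is not Borel either.

## 5. CONCLUSION

For objectives that are maxima of smooth functions, and under Slater's condition, the search for weaker qualifications giving a semismooth Moreau–Yosida gradient on a neighborhood has only two possible outcomes. In one variable, and for a smooth objective with two variables or at most one constraint, it ends at (GAIPCQ). In all other cases it does not end among Borel or Souslin conditions. Each such condition is dominated by some $Q_\alpha$, and each $Q_\alpha$ misses a $C^\infty$ program whose gradient is strongly semismooth everywhere. A single Souslin characterization is therefore possible only after the class of data has been restricted, as it is in the o-minimal setting.
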